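# Sharp Bayesian Adaptation with a Single Prior over Smooth Classes in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

*Adattamento Bayesiano Esatto con un'Unica Distribuzione Iniziale su Classi Regolari nella Regressione Gaussiana*

**Abstract:** We study Gaussian regression with known design law and error variance, under squared $L_2$-loss. Take countably many models, each totally bounded in the sup-norm and of polynomial $L_2$-entropy, and any sequence of estimators. We prove that there is a proper prior, independent of the sample size, whose posterior mean matches these estimators with leading constant one. Uniformly on each model, its risk is at most $1+o(1)$ times their risk at sample size $(1-o(1))n$, plus a term polynomially smaller than the squared entropy rate of the model. If the models are star-shaped and their entropies have exact polynomial order, one Bayes estimator is therefore asymptotically minimax on all of them, constant included. The prior comes from a fixed point theorem and is not explicit.

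**Keywords:** Bayesian adaptation, complete class, exact minimax constant, random design regression.

## 1. Introduction

Results on Bayesian adaptation say that a prior chosen without knowing the smoothness of a regression function can do as well as a procedure designed for that smoothness. Usually "as well" means up to an unspecified constant factor. This leaves open whether committing to one prior and updating it by Bayes' rule has a cost in efficiency.

Let $Z^n=(Z_1,\dots,Z_n)$ consist of independent pairs $Z_i=(X_i,Y_i)$ with

$$Y_i=r_0(X_i)+\xi_i ,$$

where $X_i$ has a known law $P_X$ on an arbitrary measurable space, and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$, with $\sigma$ known. The norms of $L_2(P_X)$ and $L_\infty(P_X)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The risk of an estimator $T$ is $R(T,r)=\mathbb E_r\|T-r\|_2^2$, and $M_n(\mathcal R)$ is the minimax risk over a class $\mathcal R$. Given models $\mathcal R_1,\mathcal R_2,\dots$ and a prior $\Pi$ on their union, the Bayes estimator is $\hat r_n=\int r\,d\Pi(r\mid Z^n)$.

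Our starting point is Scricciolo's note on this problem. It seeks the optimal rate for $\hat r_n$ on every model of a countable list, and asks whether a common bound on the regression functions can be avoided. Its argument writes the likelihood ratio as the square root of the one with variance $\sigma^2/2$. The expectation in its display (2), however, is taken under variance $\sigma^2$, where that quantity has mean one. We therefore do not use its theorem, although a comparison of two error variances will be useful here too.

Optimal rates for particular priors are due to Zhao (2000), Belitser and Ghosal (2003) and Huang (2004), among others. Gao and Zhou (2016) obtain adaptive rates without logarithmic loss from a prior independent of $n$; see also Hoffmann *et al.* (2015) and Yano and Komaki (2016). Xie *et al.* (2017) and Rosa (2025) dispense with a known sup-norm bound. All these results hold up to constants.

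Exact constants, beginning with Pinsker (1980), are attained adaptively by blockwise shrinkage (Efromovich and Pinsker, 1984), aggregation (Nemirovski, 2000) and empirical Bayes rules (Zhang, 2005). The exponential weights of Leung and Barron (2006) have leading constant one, but use a tempered likelihood. The complete class theory of Wald (1950) loses no constant either, but its priors change with $n$. Ryabko (2017) matches any predictor by a fixed mixture in cumulative logarithmic loss, which does not control the risk at a given $n$. We know of no general result giving exact constants for the posterior mean of a fixed proper prior.

We prove such a result for models that are totally bounded in the sup-norm and have polynomial entropy. No bound common to the models is needed. Section 2 contains the theorem, its consequences for minimax and pointwise risk, and an application to ellipsoids. Section 3 discusses its limits.

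## 2. Main Result

Let $N(\epsilon,\mathcal R)$ be the least number of $L_2$-balls of radius $\epsilon$, centred in $\mathcal R$, that cover $\mathcal R$. We assume the following.

**(A)** Each $\mathcal R_q$, $q=1,2,\dots$, is a nonempty totally bounded subset of $L_\infty(P_X)$, and there are $A_q,\beta_q>0$ such that $\log N(\epsilon,\mathcal R_q)\le A_q\epsilon^{-1/\beta_q}$ for $0<\epsilon\le1$.

Put $\alpha_q=2\beta_q/(2\beta_q+1)$ and $\epsilon_{n,q}=n^{-\alpha_q/2}$.

A *competitor* at sample size $n$, with *handicap* $k\in\{1,\dots,n-1\}$, is an estimator applied either

1. to $n-k$ observations with error variance $\sigma^2$, or
2. to $n$ observations with error variance $\sigma^2n/(n-k)$.

Its risk is computed in its own experiment. In both cases it gives up a fraction $k/n$ of the Fisher information.

**Theorem 1** *Assume (A). For each $n$, let $\mathcal T_n$ be a set of at most $n^D$ competitors at sample size $n$, with $D$ fixed. There are a prior $\Pi$ on $\bigcup_q\mathcal R_q$, not depending on $n$, and a sequence $\eta_n\to0$ with the following property. For every $p$ and $\delta>0$ there is $n_0$ such that*

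$$R(\hat r_n,r_0)\le(1+\eta_n)\,R(T,r_0)+\frac{n^{\delta}\,\epsilon_{n,p}}{\sqrt k}\tag{1}$$

*for all $n\ge n_0$, all $r_0\in\mathcal R_p$ and all $T\in\mathcal T_n$, where $k$ is the handicap of $T$.*

We shall use the handicap $k_n=\lfloor n/\log n\rfloor$. The last term of (1) can then be taken to be $n^{-(1+\alpha_p)/2+o(1)}$, which is polynomially smaller than $\epsilon_{n,p}^2=n^{-\alpha_p}$.

The idea of the proof is to form the likelihood ratio for moving $r$ towards the competitor. A fixed point argument gives a prior under which the posterior average of this ratio is moderate, for every true function and every sample size. Stein's identity then turns that bound into a comparison of risks.

*Proof.* By rescaling, let $\sigma=1$. Write $f_r$ for the density of $Z_1$ with respect to the product of $P_X$ and Lebesgue measure, and $f_r^m$ for that of $Z^m$.

*Step 1: supports and weights.* Let $\mathcal K_q=\mathcal R_1\cup\dots\cup\mathcal R_q$ and $B_q=\sup_{r\in\mathcal K_q}\|r\|_\infty$. The closure of $\mathcal K_q$ in $L_\infty$ is compact, so its inclusion in $L_2$ has a uniformly continuous inverse. We can thus choose increasing numbers $c_q\ge q+A_q+e^{B_q^2}$ such that

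$$r,r'\in\mathcal K_q,\quad\|r-r'\|_2\le1/c_q\quad\Longrightarrow\quad\|r-r'\|_\infty\le1/q.\tag{2}$$

For each label $b=(q,m)$, with $q,m\ge1$, let $\mathcal N_b\subset\mathcal R_q$ be a smallest $m^{-1/2}$-net of $\mathcal R_q$ in $L_2$. Set

$$L_b=c_q+\log m+\log(1+\log|\mathcal N_b|),\qquad\kappa_b=L_b^{\,3-\alpha_q},\qquad w_b\propto e^{-\kappa_b},$$

with $\sum_bw_b=1$. Since $\kappa_b\ge L_b^2\ge(q+\log m)^2$, the weights are well defined and $C_0=\sum_bw_be^{\kappa_b/2}$ is finite.

Let $u_b$ be the uniform law on $\mathcal N_b$. For a family $\mu=(\mu_b)$ of probability measures on the sets $\mathcal N_b$, define

$$\Pi_\mu=\sum_bw_b\,\frac{\mu_b+u_b}{2}.$$

We retain $b$ as a latent variable, so that $\Pi_\mu$ is also a law for $(b,r)$. Since $\int\|r\|_\infty\,d\Pi_\mu<\infty$ and the likelihood is bounded, posterior means exist.

*Step 2: likelihood ratios.* Let $T\in\mathcal T_n$ have handicap $k$. From $Z^{n+1}$ we construct an index set $I$, a number $v$, and variables $W_i,T_i$ for $i\in I$.

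If $T$ is of the first kind, let $I=\{n-k+1,\dots,n+1\}$, $v=1$ and $W_i=Y_i$. Let $T_i$ be the value at $X_i$ of $T$ computed from $Z^{n-k}$.

If $T$ is of the second kind, we use the familiar splitting of a Gaussian observation (see Nemirovski, 2000). Let $c^2=k/(n-k)$, draw auxiliary independent standard normal variables $\zeta_i$, and put

$$Y_i'=Y_i+c\zeta_i,\qquad W_i=Y_i-\zeta_i/c,\qquad I=\{1,\dots,n+1\},\qquad v=1+c^{-2}=n/k.$$

Let $T_i$ be the value at $X_i$ of $T$ computed from $(X_j,Y_j')_{j\ne i}$.

In both cases $|I|/v\ge k$. When the regression function is $r$, we have $\mathbb E_r(T_i-r(X_i))^2=R(T,r)$. Moreover, given the covariates and all the $T_i$, the $W_i$ are independent $N(r(X_i),v)$.

For the label $a=(p,n+1)$, put $\lambda=(v\,\epsilon_{n,p}\sqrt k)^{-1}$ and

$$\ell_{a,T}(r)=\sum_{i\in I}\Big\{\lambda\,(W_i-r(X_i))(T_i-r(X_i))-\frac{\lambda^2v}{2}(T_i-r(X_i))^2\Big\}.$$

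Then $\mathbb E_re^{\ell_{a,T}(r)}=1$ for every $r$. Define a function of $(b,r)$ and $Z^{n+1}$ by

$$\psi_a(b,r)=\frac{e^{\kappa_b/2}}{2C_0}+\frac1{2|\mathcal T_n|}\sum_{T\in\mathcal T_n}\mathbb E_\zeta\,e^{\ell_{a,T}(r)}.$$

Here $\mathbb E_\zeta$ integrates out the auxiliary variables, and the second term is omitted when there are no competitors. By construction,

$$\sum_bw_b\max_{r\in\mathcal N_b}\mathbb E_r\psi_a(b,r)\le1.\tag{3}$$

*Step 3: the prior.* For $a=(p,m)$ and $r'\in\mathcal N_a$, let

$$G_{a,r'}(\mu)=\mathbb E_{r'}\int\psi_a\,d\Pi_\mu(\cdot\mid Z^m)=\int\frac{f_{r'}^m}{F_\mu}\,H_\mu ,$$

where $F_\mu=\int f_r^m\,d\Pi_\mu$ and $H_\mu=\int\psi_af_r^m\,d\Pi_\mu$.

The families $\mu$ form a countable product of simplices, which is compact, convex and metrizable. The ratio $f_{r'}^m/F_\mu$ is bounded by $2|\mathcal N_a|/w_a$ and is pointwise continuous in $\mu$. By (3), $\mu\mapsto H_\mu$ is continuous in $L_1$ and $\int H_\mu\le1$. Hence $G_{a,r'}$ is continuous. Since $F_\mu\ge(w_a/2)\sum_{r'}\mu_a(r')f_{r'}^m$, we also have

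$$\sum_{r'\in\mathcal N_a}\mu_a(r')\,G_{a,r'}(\mu)\le2/w_a.\tag{4}$$

Put $d_{a,r'}(\mu)=(G_{a,r'}(\mu)-2/w_a)_+$. As in Nash (1951), consider the continuous map that replaces every coordinate $\mu_a(r')$ by

$$\frac{\mu_a(r')+d_{a,r'}(\mu)}{1+\sum_{r\in\mathcal N_a}d_{a,r}(\mu)}.$$

It has a fixed point $\mu$ by the Schauder–Tychonoff theorem. If some $d_{a,r'}(\mu)$ were positive, $\mu_a$ would be proportional to $d_{a,\cdot}(\mu)$, contradicting (4). Thus $\Pi=\Pi_\mu$ satisfies

$$\mathbb E_{r'}\int\psi_a\,d\Pi(\cdot\mid Z^m)\le2/w_a\qquad\text{for all }a=(p,m)\text{ and }r'\in\mathcal N_a.\tag{5}$$

This is our prior.

From now on fix $p$ and $\delta$, and choose $\alpha\in(0,\alpha_p)$ with $\alpha_p-\alpha<\delta$. Write $\mathbb E_0=\mathbb E_{r_0}$. All bounds below hold for large $n$, uniformly in $r_0\in\mathcal R_p$ and $T\in\mathcal T_n$, and $C$ denotes a constant that may change from line to line.

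*Step 4: crude concentration.* Let $e_n=n^{-\alpha/2}$ and $Q_n=\max\{q:c_q\le\log^2n\}$, so that $Q_n\to\infty$. Define

$$U_n=\{r:\|r-r_0\|_2\le e_n\log^3n,\ \|r-r_0\|_\infty\le1/Q_n\},$$

$$V_n=\int_{U_n^c}e^{\|r-r_0\|_\infty^2}\,d\Pi(r\mid Z^n).$$

We claim that

$$\mathbb E_0V_n\le n^{-3}.\tag{6}$$

For $r'\in\mathcal R_p$ we have $\mathbb E_{r'}(f_{r_0}/f_{r'})^2=\int e^{(r_0-r')^2}dP_X\le1+C\|r_0-r'\|_2^2$. By the Cauchy–Schwarz inequality, every statistic $\phi(Z^n)\ge0$ therefore satisfies

$$\mathbb E_0\phi\le e^{Cn\|r_0-r'\|_2^2}\,(\mathbb E_{r'}\phi^2)^{1/2}.\tag{7}$$

Let $a=(p,n)$. By (A), $\log^2n\le\kappa_a\le C(\log n)^{3-\alpha_p}$. We split $V_n$ according to the label $b=(q,m)$.

First suppose $\kappa_b>8\kappa_a$. For $r\in\mathcal N_b$,

$$e^{2\|r-r_0\|_\infty^2}\le Cc_q^4\le Ce^{\kappa_b/4}\le Ce^{\kappa_b/2-2\kappa_a}.$$

Let $V_n'$ be the contribution of these labels to $V_n$, and take $r'\in\mathcal N_a$ within $n^{-1/2}$ of $r_0$. Jensen's inequality and (5) give $\mathbb E_{r'}(V_n')^2\le Ce^{-\kappa_a}$. By (7), $\mathbb E_0V_n'\le Ce^{-(\log n)^2/2}$.

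Now let $\mathcal S_n$ be the union of the nets with $\kappa_b\le8\kappa_a$. Their labels satisfy

$$L_b\le C(\log n)^{(3-\alpha_p)/(3-\alpha_q)}\le C(\log n)^{3/2}.$$

Hence $q\le Q_n$ and $\mathcal S_n\subset\mathcal K_{Q_n}$. There are two cases.

- If $\alpha_q<\alpha$, the first exponent is at most $(3-\alpha_p)/(3-\alpha)<1$. Then $m$ and $\log|\mathcal N_b|$ are at most $n^{o(1)}$, uniformly. Together these nets have at most $\exp(n^{o(1)})$ points.
- If $\alpha_q\ge\alpha$, then (A) and $A_q\le\log^2n$ give $\log N(e_n,\mathcal R_q)\le ne_n^2\log^2n$.

So $\mathcal S_n$ splits into at most $\exp(2ne_n^2\log^2n)$ cells of $L_2$-diameter at most $2e_n$.

Let $h$ be the Hellinger distance, normalized by $h^2(f,f')=1-\int\sqrt{ff'}$. We have $h^2(f_r,f_{r'})=\int(1-e^{-(r-r')^2/8})\,dP_X$. Since $B_{Q_n}^2\le2\log\log n$,

$$\|r-r'\|_2/\log n\le h(f_r,f_{r'})\le\|r-r'\|_2\qquad\text{for }r,r'\in\mathcal K_{Q_n}.$$

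Take $r''\in\mathcal N_{(p,\lceil n^\alpha\rceil)}$ within $e_n$ of $r_0$. The uniform part of the prior gives $\Pi(\{r''\})\ge e^{-Cne_n^2}$.

Let $S$ be a cell that contains a point at $L_2$-distance more than $e_n\log^3n$ from $r_0$. Hellinger balls are convex, so every mixture of $\{f_r:r\in S\}$ lies at distance at least $d=\frac12e_n\log^2n$ from $f_{r''}$. Conditioning on one observation at a time, as in Walker (2004), we obtain

$$\mathbb E_{r''}\Pi(S\mid Z^n)\le\Pi(\{r''\})^{-1/2}\,\mathbb E_{r''}\Big(\int_S\frac{f_r^n}{f_{r''}^n}\,d\Pi\Big)^{1/2}\le e^{Cne_n^2}(1-d^2)^n.$$

Summing over these cells and applying (7) gives

$$\mathbb E_0\,\Pi\big(r\in\mathcal S_n:\|r-r_0\|_2>e_n\log^3n\mid Z^n\big)\le e^{-ne_n^2}.$$

On $\mathcal S_n$ the integrand of $V_n$ is at most $\log^8n$. The remaining points of $\mathcal S_n$ belong to $U_n$, by (2). This proves (6).

*Step 5: the exact comparison at the design points.* Let $\langle\cdot\rangle$ denote posterior expectation given $Z^{n+1}$, and put $t_i=r(X_i)-r_0(X_i)$. By exchangeability,

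$$\rho=\mathbb E_0\langle t_i\rangle^2\qquad\text{and}\qquad s=\mathbb E_0\langle t_i^2\rangle$$

do not depend on $i\le n+1$.

We first bound $s$. On $U_{n+1}$, the last likelihood factor $\exp(t_{n+1}\xi_{n+1}-t_{n+1}^2/2)$ lies between $e^{-|\xi_{n+1}|-1}$ and $e^{|\xi_{n+1}|}$. Therefore

$$\langle t_{n+1}^2\rangle\le e^{2|\xi_{n+1}|+1}\int t_{n+1}^2\,d\Pi(r\mid Z^n,\ r\in U_{n+1})+V_{n+1}.$$

The measure on the right is independent of $Z_{n+1}$. With (6), this gives

$$s\le Ce_n^2\log^6n.\tag{8}$$

Write $R=R(T,r_0)$ and $\epsilon=\epsilon_{n,p}$. We show that

$$\rho\le R+\frac{4s}{\epsilon\sqrt k}+\frac{C\epsilon\log^3n}{\sqrt k}.\tag{9}$$

Since $\rho\le s$, we may assume $R\le s$. All expectations below are then finite.

Let $a=(p,n+1)$, and take $r'\in\mathcal N_a$ within $(n+1)^{-1/2}$ of $r_0$. The Kullback–Leibler divergence between the corresponding laws of $Z^{n+1}$ is at most $1/2$. Jensen's inequality and (5) yield

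$$\mathbb E_0\langle\ell_{a,T}(r)\rangle\le\log(2n^D)+\mathbb E_0\log\langle\psi_a\rangle\le\log(2n^D)+\tfrac12+\log\mathbb E_{r'}\langle\psi_a\rangle\le C\log^3n.\tag{10}$$

We now bound the left side from below. The derivative of $\langle t_i\rangle$ with respect to $\xi_i$ is $\langle t_i^2\rangle-\langle t_i\rangle^2$. The identity of Stein (1981) thus gives

$$\mathbb E_0\,\xi_i\langle t_i\rangle=s-\rho.$$

Put $\omega_i=W_i-r_0(X_i)$ and $\Delta_i=T_i-r_0(X_i)$. Then $\mathbb E_0\omega_i\Delta_i=0$. Also $\omega_i-\xi_i$ is centred and independent of the data, so $\mathbb E_0\omega_i\langle t_i\rangle=s-\rho$. The two terms involving $s$ now cancel:

$$\mathbb E_0\langle(\omega_i-t_i)(\Delta_i-t_i)\rangle=-(s-\rho)-\mathbb E_0\Delta_i\langle t_i\rangle+s=\rho-\mathbb E_0\Delta_i\langle t_i\rangle\ge\frac{\rho-R}2.$$

Furthermore, $\mathbb E_0\langle(\Delta_i-t_i)^2\rangle\le2R+2s\le4s$. Thus (10) implies

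$$|I|\,\{\lambda(\rho-R)/2-2\lambda^2vs\}\le C\log^3n.$$

Substituting $\lambda=(v\epsilon\sqrt k)^{-1}$ and using $|I|/v\ge k$ proves (9).

*Step 6: the integrated risk.* Condition on $Z^n$ and $X_{n+1}=x$. With $t=r(x)-r_0(x)$, let

$$g(\xi)=\int e^{t\xi-t^2/2}\,d\Pi(r\mid Z^n).$$

Then $\langle t_{n+1}\rangle=(g'/g)(\xi_{n+1})$. For standard normal $\xi$,

$$\mathbb Eg'(\xi)=\hat r_n(x)-r_0(x),\qquad\mathbb Eg(\xi)^2\le\int e^{t^2}\,d\Pi(r\mid Z^n)\le e^{1/Q_n^2}+V_n.$$

By the Cauchy–Schwarz inequality,

$$(\hat r_n(x)-r_0(x))^2\le(e^{1/Q_n^2}+V_n)\;\mathbb E\,(g'/g)(\xi)^2.$$

We use this bound when $V_n\le1/n$. Otherwise the left side is at most $1+V_n\le(n+1)V_n$. Taking expectations and using (6),

$$R(\hat r_n,r_0)\le(e^{1/Q_n^2}+1/n)\,\rho+2n^{-2}.$$

Since $\alpha_p-\alpha<\delta$, inequalities (8) and (9) now give (1), with $\eta_n=e^{1/Q_n^2}-1+1/n$. $\square$

The first consequence makes no reference to competitors. A class is *star-shaped* if it contains the segments joining one of its points to all the others.

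**Corollary 1** *Assume (A), that each $\mathcal R_q$ is star-shaped, and that $\log N(\epsilon,\mathcal R_q)\asymp\epsilon^{-1/\beta_q}$ as $\epsilon\to0$. There is a prior, not depending on $n$, such that*

$$\lim_{n\to\infty}\frac{\sup_{r\in\mathcal R_q}R(\hat r_n,r)}{M_n(\mathcal R_q)}=1\qquad\text{for every }q.$$

*Proof.* The entropy condition implies $M_n(\mathcal R_q)\gtrsim\epsilon_{n,q}^2$ (Yang and Barron, 1999). Let $r^*$ be a centre of the star $\mathcal R_q$, and let $\tau^2=n/(n-k_n)$.

Given $n$ observations with regression function $r\in\mathcal R_q$ and variance $\tau^2\sigma^2$, replace $Y_i$ by $r^*(X_i)+(Y_i-r^*(X_i))/\tau$. The new data have variance $\sigma^2$ and regression function $r^*+(r-r^*)/\tau\in\mathcal R_q$. Apply to them an estimator $S$ with maximal risk at most $(1+1/n)M_n(\mathcal R_q)$, and return $r^*+\tau(S-r^*)$.

This competitor has maximal risk at most $\tau^2(1+1/n)M_n(\mathcal R_q)$. Let $\mathcal T_n$ consist of these competitors for $q\le n$, and apply Theorem 1. $\square$

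For a design density on $[0,1]^d$ bounded above and away from zero, Corollary 1 covers any countable collection of Hölder balls and of Besov balls $B^s_{\pi,\infty}$ with $s>d/\pi$. The value of the minimax constant need not be known.

The second consequence is a pointwise complete class theorem that assumes no entropy bound.

**Corollary 2** *Let $\mathcal R$ be a countable union of totally bounded subsets of $L_\infty(P_X)$, and let countably many sequences of estimators be given. There is a prior, not depending on $n$, such that each of these sequences $(\tilde r_n)$ satisfies*

$$\limsup_{n\to\infty}\frac{R(\hat r_n,r_0)}{R(\tilde r_n,r_0)}\le1$$

*at every $r_0\in\mathcal R$ where $R(\tilde r_n,r_0)$ is regularly varying in $n$ with an index in $(-1,0)$.*

*Proof.* Take one of the totally bounded sets $\mathcal S$, one of the sequences, a rational $\alpha'\in(0,1)$ and an integer $m_0\ge1$. Define

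$$\mathcal M=\{r\in\mathcal S:\ R(\tilde r_m,r)\le m^{-\alpha'}\text{ for all }m\ge m_0\}.$$

We check (A) for $\mathcal M$, following Yang and Barron (1999). Consider the law of $Z^n$ under which $X_{m+1}\sim P_X$ and $Y_{m+1}\sim N(\tilde r_m(X_{m+1}),\sigma^2)$ given the past, with $\tilde r_m$ replaced by $0$ for $m<m_0$. For $r\in\mathcal M$, the Kullback–Leibler divergence of the true law from this one is at most $Cn^{1-\alpha'}$, by the chain rule.

Suppose $J$ points of $\mathcal M$ are more than $4n^{-\alpha'/2}$ apart, with $n\ge m_0$. Then $\tilde r_n$ identifies each of them with probability at least $3/4$, and Fano's inequality gives $\frac34\log J\le Cn^{1-\alpha'}+\log2$. Thus (A) holds with $\alpha_q=\alpha'$.

Apply Theorem 1 to all the nonempty sets $\mathcal M$. Let $\mathcal T_n$ consist of $\tilde r_{n-k_n}$ for the first $n$ sequences.

If the risk at $r_0$ is regularly varying with index $-\alpha$, it equals $n^{-\alpha+o(1)}$, and $R(\tilde r_{n-k_n},r_0)\sim R(\tilde r_n,r_0)$. Moreover, $r_0$ belongs to some $\mathcal M$ with $\alpha'<\alpha<(1+\alpha')/2$. The last term of (1) is therefore negligible. $\square$

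For instance, $\mathcal R$ may consist of all Hölder continuous functions on $[0,1]^d$, of every exponent and every norm.

Two parts of the proof of Theorem 1 have relatives elsewhere. Müller and Norets (2016) and Duanmu *et al.* (2020) use fixed points to obtain priors with frequentist coverage in a single experiment. If $H_\mu$ did not depend on $\mu$, an inequality like (5) would follow from the reverse information projection of Li (1999); see Grünwald *et al.* (2024). Stein's identity is also the tool of Leung and Barron (2006), where tempering removes the posterior variance. In Step 5 it cancels for the ordinary posterior.

**Pinsker's constant on all ellipsoids.** Let $P_X$ be uniform on $[0,1]$, and let $(\phi_j)$ be an orthonormal system with $\sup_j\|\phi_j\|_\infty\le L$. Consider the classes of Scricciolo's example, now with real smoothness and arbitrary radius:

$$\mathcal E(\beta,Q)=\Big\{\sum_j\theta_j\phi_j:\ \sum_jj^{2\beta}\theta_j^2\le Q\Big\}.$$

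We show that one prior satisfies, for every $\beta>1/2$ and $Q>0$,

$$\sup_{r\in\mathcal E(\beta,Q)}R(\hat r_n,r)\sim M_n(\mathcal E(\beta,Q))\sim\{Q(2\beta+1)\}^{\frac1{2\beta+1}}\Big\{\frac{\beta\sigma^2}{(\beta+1)n}\Big\}^{\frac{2\beta}{2\beta+1}}.\tag{11}$$

As models, take the ellipsoids with rational $\beta>1/2$ and integer $Q$. They have entropy of order $\epsilon^{-1/\beta}$. They are totally bounded in $L_\infty$ because $\sum_{j>J}|\theta_j|\to0$ uniformly on each of them.

To build the competitors, use the first $k_n$ observations to form the projection estimator $\bar r$ with $\lfloor\log n\rfloor$ terms. Its risk tends to zero uniformly on each ellipsoid. From the next $n-2k_n$ observations, compute

$$\tilde\theta_j=\int_0^1\bar r\phi_j+\frac1{n-2k_n}\sum_i(Y_i-\bar r(X_i))\,\phi_j(X_i).$$

This is unbiased for $\theta_j$, with variance at most $\{\sigma^2+L^2R(\bar r,r)\}/(n-2k_n)=(1+o(1))\sigma^2/n$.

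For large $n$, let $\mathcal T_n$ consist of the $n^3$ estimators $\sum_j(1-(j/J)^\gamma)_+\tilde\theta_j\phi_j$, with $J\in\{1,\dots,n\}$ and $\gamma\in\{1/n,2/n,\dots,n\}$. For $\gamma\in(\beta-1/n,\beta]$, the maximal risk over $\mathcal E(\beta,Q)$ is at most

$$(1+o(1))\Big\{QJ^{-2\beta}+\frac{\sigma^2J}{n}\,\frac{2\beta^2}{(\beta+1)(2\beta+1)}\Big\}.$$

Minimizing over $J$ gives the right side of (11). The last term of (1) is negligible, because $\mathcal E(\beta,Q)$ lies in listed ellipsoids of smoothness arbitrarily close to $\beta$.

The lower bound of Pinsker (1980) carries over from the white noise model. Its proof involves the experiment only through the Bayes risk of a centred Gaussian prior, with covariance $\Sigma$, on finitely many coefficients. With $\Phi=(\phi_j(X_i))$, that risk is here $\mathbb E\,\mathrm{tr}(\sigma^{-2}\Phi^{\top}\Phi+\Sigma^{-1})^{-1}$. Since $\mathbb E\,\Phi^{\top}\Phi$ is $n$ times the identity, Jensen's inequality shows that this is at least its white noise value. This proves (11).

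## 3. Final Remarks

For the classes considered here, using one proper prior at every sample size entails no first-order loss in squared $L_2$-risk, either minimax or pointwise. The reason is a difference of scales. Serving all sample sizes at once costs a power of $\log n$ in (10), whereas a fixed relative improvement in risk is worth a power of $n$. For the same reason, the results give no exact constant at the parametric rate.

The prior depends on $P_X$, $\sigma$, the models and the competitors. Our exact statements concern its posterior mean; for the whole posterior, (6) gives the rate only up to a factor $n^{o(1)}$. Each model must be totally bounded in the sup-norm, although their union need not be bounded. This condition is what makes Step 6 lossless, and it excludes classes with jumps of fixed size at unknown positions. We do not know whether the constant one persists for such classes, or whether a computationally tractable prior can achieve it in the present generality.
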